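# Entropy without probability: Submodular separoids with independent noise

Claude

*Autonomous unpublished manuscript*

An increasing submodular function on a lattice defines an abstract independence relation, or separoid. We study real-valued functions $\phi$ of this kind on the lattice of finite partitions of a Boolean algebra, normalised to vanish at the trivial partition. We make two assumptions. First, $\phi$ is bounded on partitions with two blocks. Second, for all $X$ and $Y$ there is a $U$, independent of $Y$ in the sense of $\phi$, such that $X$ is a function of $Y$ and $U$. No probability is presupposed. We prove that every such $\phi$ is a mixture of Shannon entropies and of exceptional functions supported on at most three points. Conversely, every such mixture on a finite algebra has an extension satisfying the assumptions. It follows that these separoids induce, on finitely many variables, exactly the conditional independence structures of finitely-valued random variables, and that $\phi$ obeys every linear information inequality.

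**Keywords:** conditional independence, entropy, functional representation, information inequality, partition lattice, polymatroid, semifield, separoid, submodular

## Introduction

Dawid [3] proposed the separoid as the structure shared by the various concepts of conditional independence. He showed that every increasing submodular function on a lattice generates one [3, theorem 4.8]. He also asked whether an information function could describe independence on the whole lattice of random variables, and not just on a chosen list of them [3, section 6.2.2].

For a chosen list, submodularity falls well short of describing probability. Entropies satisfy further linear inequalities [19], infinitely many of them for four variables [15], and not every submodular independence structure is probabilistic [13]. Probabilistic independence has no finite complete system of inference rules [18], and its implication problem is undecidable [10,11]. Extension properties, such as the copying construction of [19] and its abstract form in [14], have been a principal source of further necessary conditions.

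We show that, on the whole lattice of finitely-valued variables, a single extension property is sufficient for a bounded function. This property is the functional representation lemma [5, appendix B]: any variable can be written as $X=f(Y,U)$, with noise $U$ independent of $Y$. An increasing submodular function that satisfies it, vanishes on constants and is bounded on binary variables must be a mixture of Shannon entropies, apart from one explicit family of exceptional terms (theorem 1.1). Those terms create no new independence structures. We therefore obtain an exact characterisation of discrete probabilistic independence in which probability is not mentioned (theorem 8.1).

The usual characterisations of entropy [1,2,6,12,17] start from probability distributions, and assume that information is a function of the distribution. Closest to our aim is the work of Ingarden and Urbanik [9], who recover probabilities from an information function on finite Boolean rings. Their postulates include an explicit identity connecting the information of a ring with that of its subrings. We assume no grouping identity, symmetry or continuity, and no supply of uniform variables.

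Part I gives the axioms, states the main theorem, and develops a calculus of independence on events. Part II proves the theorem. Part III contains the converse and the consequences for probabilistic independence.

# Part I. Axioms

Section 1 defines the functions to be studied. Section 2 shows that the noise axiom allows them to be analysed one event at a time.

## 1. Information measures

Let $\mathcal B$ be a Boolean algebra, regarded as the algebra of clopen subsets (*events*) of its Stone space $\Omega$. We write $a'$ for the complement of $a$, $ab$ for an intersection, and $a+b$ for a union of *disjoint* events.

A *variable* is a finitely-valued function on $\Omega$ whose level sets are events. We identify it with the partition into its nonempty level sets, or *blocks*. The variables form a lattice $\Pi(\mathcal B)$, in which $X\leqslant Y$ means that $X$ is a function of $Y$, and $X\vee Y=(X,Y)$. The constant variable is denoted by $0$, and the indicator of $a$ by $1_a$. Logarithms are to base 2.

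**Definition 1.1.** A *rank function* on $\mathcal B$ is a map $\phi:\Pi(\mathcal B)\to\mathbb R$ with $\phi(0)=0$ such that, for all $X,Y,Z$,
$$I(X;Y\mid Z):=\phi(X\vee Z)+\phi(Y\vee Z)-\phi(X\vee Y\vee Z)-\phi(Z)\geqslant 0. \tag{1}$$
We write $X\perp\!\!\!\perp Y\mid Z$ when equality holds, and omit $Z$ if it is $0$.

Condition (1) is equivalent to $\phi$ being increasing and submodular. One direction is [3, lemma 4.7]. For the other, take $X=Y$, and then take $Z=X\wedge Y$. Thus $\perp\!\!\!\perp$ is the separoid of [3, section 4.5].

Put $\phi(X\mid Z)=\phi(X\vee Z)-\phi(Z)$ and $\|\phi\|=\sup_a\phi(1_a)$. A variable with $n$ values is a join of $\lceil\log n\rceil$ indicators, so
$$\phi(X)\leqslant\|\phi\|\,\lceil\log n\rceil. \tag{2}$$

We number our additional axiom so as to follow P1–P6 of [3]. Axiom P6 is not assumed.

**Definition 1.2.** An *information measure* is a rank function with $\|\phi\|<\infty$ that satisfies

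P7: for all $X,Y$ there exists $U$ such that $U\perp\!\!\!\perp Y$ and $X\leqslant Y\vee U$.

If $X=f(Y,U)$, we may replace $U$ by the list $(f(y,U))_y$. Hence $U$ can always be chosen with at most $|X|^{|Y|}$ values, where $|X|$ is the number of values of $X$.

**Example 1.1.** For a finitely additive probability $P$ on $\mathcal B$, the Shannon entropy $H_P$ is a rank function with $\|H_P\|\leqslant1$. On the measure algebra of an atomless probability space it satisfies P7.

**Example 1.2.** For $\tau=(\omega_1,\omega_2,\omega_3)\in\Omega^3$, with repetitions allowed, let
$$r_\tau(X)=|\{X(\omega_1),X(\omega_2),X(\omega_3)\}|-1.$$
This is the height of the partition that $X$ induces on $\{1,2,3\}$. That partition lattice is modular, so $r_\tau$ is a rank function.

If $\Omega$ consists of the three distinct points of $\tau$, then P7 holds, with $U$ a complement of $Y$. In this case $r_\tau$ is not a mixture of entropies on $\Omega$. Indeed, it makes the three singletons pairwise independent, and only a point mass does that.

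Let $\mathcal P$ be the compact space of finitely additive probabilities on $\mathcal B$, with the topology of pointwise convergence.

**Theorem 1.1.** *For every information measure $\phi$ on a Boolean algebra $\mathcal B$, there are Radon measures $\pi$ on $\mathcal P$ and $\rho$ on $\Omega^3$, of combined mass at most $2\|\phi\|$, such that*
$$\phi(X)=\int H_P(X)\,d\pi(P)+\int r_\tau(X)\,d\rho(\tau)\qquad\text{for all }X\in\Pi(\mathcal B). \tag{3}$$

Up to a constant factor, the first term is the conditional entropy of $X$ given a parameter that has a prior distribution.

**Example 1.3.** Without P7, nothing beyond submodularity can be deduced about a list of variables. Let $h$ be any increasing submodular function on the subsets of a finite set $N$, with $h(\emptyset)=0$. On $\Omega=\{0,1\}^N$, let $\phi(X)$ be the value of $h$ at the set of coordinates on which $X$ depends. This is a bounded rank function, and it reproduces $h$ on the coordinate variables.

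## 2. Independence on events

In this section $\phi$ is a rank function satisfying P7. Events may be empty.

### 2.1. Locality

For an event $c$, let $X_c$ agree with $X$ on $c$ and take one new value on $c'$. Define
$$\phi_c(X)=\phi(X_c)-\phi(1_c).$$
Since $(X\vee Y)_c=X_c\vee Y_c$, this is a rank function. It depends only on the restriction of $X$ to $c$.

**Lemma 2.1.** *For all $X$, $Z$ and $c$,*
$$\phi_c(X\mid Z)=\sum_z\phi_{cz}(X), \tag{4}$$
*where $z$ runs over the blocks of $Z$.*

*Proof.* Suppose that $z$ is a block of a variable $V$. Choose $U\perp\!\!\!\perp V$ with $X\leqslant V\vee U$. Then $X_z\leqslant U\vee1_z$, so
$$I(X_z;V\mid1_z)\leqslant I(U;V\mid 1_z)\leqslant I(U;V)=0.$$
Hence $\phi(X_z\mid V)=\phi_z(X)$.

Now pass from $Z$ to $X\vee Z$ by adjoining the variables $X_z$ one at a time. When $X_z$ is adjoined, $z$ is still a block, so the increase in $\phi$ is $\phi_z(X)$. This proves (4) for $c=\Omega$. For general $c$, apply that case to $X_c$ and $Z_c$. □

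For disjoint events $a_1,\dots,a_n$ with union $c$, put
$$I_X(a_1,\dots,a_n)=\phi_c(X)-\sum_i\phi_{a_i}(X).$$
By (4), this equals $\phi_c(X)+\phi_c(R)-\phi_c(X\vee R)$, where $R=i$ on $a_i$. It is therefore nonnegative, and it does not increase when $X$ is replaced by a function of $X$. In particular, $\phi_c(X)$ increases with $c$.

We call $X$ *homogeneous* on $(a_1,\dots,a_n)$ if $I_X(a_1,\dots,a_n)=0$. For two events we write $a\approx_Xb$. This always holds if $X$ is constant on $a+b$.

Directly from the definition,
$$I_X(a_1,\dots,a_n)=I_X(a_1,\dots,a_k)+I_X(a_1+\dots+a_k,\,a_{k+1},\dots,a_n). \tag{5}$$
So homogeneity survives the merging or deletion of entries, and
$$a_1\approx_Xa_2\ \text{ and }\ a_1+a_2\approx_Xb\quad\Longrightarrow\quad a_1\approx_Xb\ \text{ and }\ a_2\approx_Xb. \tag{6}$$

A rectangular table of disjoint events is *proportional* if its row and column variables are independent under $\phi_c$, where $c$ is the union of the table. Equivalently, the column variable is homogeneous on the rows. Equivalently again, the row variable is homogeneous on the columns. For a proportional table with two rows we write $(a_i)\parallel(b_i)$.

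**Lemma 2.2.** *In each statement below, the events given in the hypothesis are pairwise disjoint.*

(i) *A variable on $a$, with values in a given nonempty finite set, has an extension with values in that set which is homogeneous on $(a,b_1,\dots,b_k)$.*

(ii) *Given $a_1,a_2,b$ and $X$, there is a splitting $b=b_1+b_2$ with $(a_1,a_2)\parallel(b_1,b_2)$ and $b_1\approx_Xb_2$.*

(iii) *If $(a_1,a_2)\parallel(b_1,b_2)$, then $I_X(a_1+a_2,\,b_1+b_2)\leqslant I_X(a_1,b_1)+I_X(a_2,b_2)$.*

(iv) *If $a_1\approx_Xb$ and $a_2\approx_Xb$, then $a_1+a_2\approx_Xb$.*

*Proof.* (i) Apply P7, with $Y$ the partition into $a$, the $b_j$ and the remainder. On $a$ the given variable has the form $f(U)$, where $f$ takes values in the given set. The variable $f(U)$ is the required extension.

(ii) Apply (i) to the variable equal to $i$ on $a_i$, using the partition of $b$ induced by $X$. The extension splits $b$ into $b_1+b_2$. Merging the parts of $b$ gives the first assertion. Deleting $a_1+a_2$ shows that the extension is independent of $X$ under $\phi_b$, which is the second.

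(iii) Let $R$ and $S$ be the row and column variables, and $c$ the union of the table. For the rank function $\phi_c$,
$$I(X;R)\leqslant I(X\vee S;R)=I(S;R)+I(X;R\mid S).$$
The first term on the right is zero. By (4), the second is $I_X(a_1,b_1)+I_X(a_2,b_2)$.

(iv) Split $b$ as in (ii). By (6), $a_i\approx_Xb_i$. Now apply (iii). □

By (iv) and (5), $X$ is homogeneous on a list whenever it is homogeneous on each pair of entries.

### 2.2. Disjoint independent events

For disjoint $a,b$, let $D(a,b)=\phi_{a+b}(1_a)$. This is symmetric and increasing in each argument, and $D(a,a')=\phi(1_a)$.

For disjoint $d,a,b$, write $W(d;a,b)$ if $1_a$ and $1_b$ are independent under $\phi_{d+a+b}$. This relation is symmetric in $a$ and $b$. It is equivalent to $(d,a)\parallel(b,\emptyset)$, and also to $d+a\approx_{1_a}b$. Note that $W(\emptyset;a,b)$ means $D(a,b)=0$.

Under a probability, $W(d;a,b)$ forces $a$ or $b$ to have probability zero. Example 1.2 shows that our axioms allow other behaviour. The next two lemmas will be used to confine it to that example.

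**Lemma 2.3.** *Suppose that $W(d;a,b)$, that $a=a_1+a_2$, and that $d=j_1+j_2=k_1+k_2$, where $(a_1,a_2)\parallel(j_1,j_2)$ and $(a_1,a_2)\parallel(k_1,k_2)$. Then $W(j_i;a_i,b)$ for $i=1,2$, and $W(j_1\cup k_2;a,b)$.*

*Proof.* Take $X=1_a$. We have $j_1+a_1\approx_Xj_2+a_2$ and $d+a\approx_Xb$. So (6) gives $j_i+a_i\approx_Xb$, which is $W(j_i;a_i,b)$. Likewise $W(k_i;a_i,b)$.

Let $d^*=j_1\cup k_2$. Since $X$ is constant on $d+b$, we have $d^*\setminus j_1\approx_Xb$. Lemma 2.2(iv) then gives $W(d^*;a_1,b)$. Using $k_2$ in the same way gives $W(d^*;a_2,b)$. By symmetry these statements say that $a_i\approx_{1_b}d^*+b$ for $i=1,2$. A further application of lemma 2.2(iv) gives $a\approx_{1_b}d^*+b$. □

**Lemma 2.4.** *If $\|\phi\|<\infty$, then $\phi(1_{e_n})\to0$ for every sequence of disjoint events $e_n$.*

*Proof.* If $b$ is split as in lemma 2.2(ii), then
$$D(a_1+a_2,b)=D(a_1,b_1)+D(a_2,b_2)\leqslant D(a_1,b)+D(a_2,b).$$
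Let $F$ be a partition with blocks $f_1,\dots,f_N$. It follows that
$$\phi(1_{f_i})\leqslant D\Big(f_i,\sum_{j<i}f_j\Big)+D\Big(f_i,\sum_{j>i}f_j\Big).$$
By repeated use of (4), each term on the right sums over $i$ to $\phi(F)$. So (2) gives
$$\sum_i\phi(1_{f_i})\leqslant2\|\phi\|\lceil\log N\rceil.$$
Hence, for each $\varepsilon>0$, only finitely many disjoint events can have $\phi(1_e)\geqslant\varepsilon$. □

# Part II. Representation

Section 3 reduces theorem 1.1 to functions on extreme rays. Section 4 shows that, outside algebras with at most three atoms, these share two qualitative properties with strictly positive probabilities. From these properties section 5 constructs an arithmetic of ratios, and section 6 derives the entropy formula.

## 3. Irreducible components

The rank functions on $\mathcal B$ form a convex cone, closed under pointwise limits. A nonzero member $\psi$ is *extreme* if, whenever $\psi$ is a sum of two rank functions, both are multiples of $\psi$. Our use of extreme points is in the spirit of Hewitt and Savage [8].

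We need Choquet's theorem [16, section 3]: each point of a metrisable compact convex subset of a locally convex space is the barycentre of a probability measure carried by the extreme points of that set.

**Lemma 3.1.** *Let $\phi\neq0$ be an information measure on a countable algebra. Then $\phi=\int\psi\,d\nu(\psi)$ for a probability measure $\nu$ such that $\int\|\psi\|\,d\nu\leqslant2\|\phi\|$. Almost every $\psi$ is zero or an extreme information measure, and satisfies every independence statement that $\phi$ satisfies.*

*Proof.* Enumerate the variables as $X_i$. Choose weights $w_i>0$ such that $w(\psi):=\sum w_i\psi(X_i)$ equals $1$ at $\phi$. The rank functions with $w(\psi)\leqslant1$ form a metrisable compact convex set, and Choquet's theorem supplies $\nu$.

A nonzero extreme point $\psi$ of this set is extreme in our sense. For if $\psi=\psi_0+\psi_1$ with both terms nonzero, then $\psi$ is a proper convex combination of the two points $w(\psi)\psi_i/w(\psi_i)$.

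Each of the countably many nonnegative linear forms (1) that vanishes at $\phi$ vanishes almost everywhere. In particular, P7 holds almost everywhere.

Finally, take an increasing sequence of variables $Y_n$ that eventually exceeds each variable. Let $L_n(\psi)$ be the average of $\psi(S)$ over all $\{0,1\}$-valued functions $S$ of $Y_n$. If $1_a\leqslant Y_n$, average the inequality $\psi(1_a)\leqslant\psi(S)+\psi(S\oplus1_a)$, where $\oplus$ is addition modulo 2. This gives $\psi(1_a)\leqslant2L_n(\psi)$. Thus $\|\psi\|\leqslant2\liminf L_n(\psi)$. Since $L_n(\phi)\leqslant\|\phi\|$, Fatou's lemma gives the stated bound. □

Call an event $e$ *null* for $\psi$ if $\psi(X)=\psi(Y)$ whenever $X$ and $Y$ agree off $e$. The null events form an ideal, which is proper if $\psi\neq0$. The function $\psi$ descends to the quotient algebra, where it has no nonempty null events. This passage preserves (1), P7, the norm and all independence statements. It also preserves extremality, since a decomposition on the quotient can be pulled back.

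**Definition 3.1.** An extreme information measure on a countable algebra is *irreducible* if it has no nonempty null events.

**Lemma 3.2.** *If $\phi$ is irreducible, then $D(a,b)>0$ for all disjoint nonempty $a,b$.*

*Proof.* Suppose that $D(a,b)=0$, and let $Y\geqslant1_a\vee1_b$. By lemma 2.2(i), there is an event $c$, with $a\subseteq c\subseteq b'$, such that $1_c$ is homogeneous on the list formed by $a+b$ and the blocks of $Y$ outside $a+b$. Since $\phi_{a+b}(1_c)=0$, it is also homogeneous on the blocks of $Y$ inside $a+b$. By (5), $1_c\perp\!\!\!\perp Y$. Hence, by (4),
$$\phi(Z)=\phi_c(Z)+\phi_{c'}(Z)\qquad\text{for all }Z\leqslant Y.$$

Let $Y$ increase through a cofinal sequence, and pass to a subsequence along which $\phi_c$ and $\phi_{c'}$ converge pointwise. This is possible because both lie between $0$ and $\phi$. We obtain $\phi=\psi_0+\psi_1$, where $\psi_0$ and $\psi_1$ are rank functions, $b$ is null for $\psi_0$, and $a$ is null for $\psi_1$. One of them is a positive multiple of $\phi$. So $a$ or $b$ is null for $\phi$, a contradiction. □

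The next lemma turns approximate independence into exact independence while retaining irreducibility.

**Lemma 3.3.** *Let $\phi$ be irreducible on $\mathcal B$, and let $(f^1_n),\dots,(f^k_n)$ be sequences of events. Then $\phi$ has an irreducible extension to an algebra containing $\mathcal B$ and events $f^1,\dots,f^k$, with the following properties.*

(i) *Any Boolean identity in the $f^i_n$ and fixed events of $\mathcal B$ that holds for all $n$ also holds for the $f^i$.*

(ii) *Let the level sets of $X_n,Y_n,Z_n$ be fixed Boolean expressions in the $f^i_n$ and events of $\mathcal B$. If $I(X_n;Y_n\mid Z_n)\to0$, then $X\perp\!\!\!\perp Y\mid Z$ for the corresponding expressions in the $f^i$.*

*Proof.* Form the ultrapower of $\mathcal B$ by a nonprincipal ultrafilter on $\mathbb N$, and let $f^i$ be the class of $(f^i_n)$. A variable of the ultrapower is represented by a sequence of variables $X_n$ with values in one finite set. Define $\phi^*$ on it as the limit of $\phi(X_n)$ along the ultrafilter. This is finite by (2).

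Joins are computed termwise, so $\phi^*$ is a rank function extending $\phi$, with the same norm. It satisfies P7, because the number of values of the noise can be bounded independently of $n$. Properties (i) and (ii) hold for $\phi^*$.

Restrict $\phi^*$ to a countable subalgebra that contains $\mathcal B$ and the $f^i$ and is closed under a choice of noise variables. Write $\phi^*=\int\psi\,d\nu$ there, as in lemma 3.1. Since $\phi$ is extreme, for each Borel set $E$ the restriction of $\int_E\psi\,d\nu$ to $\Pi(\mathcal B)$ is a multiple of $\phi$. Fix $X_0$ with $\phi(X_0)>0$. It follows that, for almost every $\psi$,
$$\psi(X)\phi(X_0)=\psi(X_0)\phi(X)\qquad\text{for all }X\in\Pi(\mathcal B).$$
Also $\psi(X_0)>0$ with positive probability. After rescaling, we therefore have an extreme information measure $\psi$ that extends $\phi$ and satisfies (ii). Pass to the quotient by its null ideal. That ideal contains no nonempty event of $\mathcal B$, so $\mathcal B$ still embeds. □

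## 4. Two qualitative properties

In this section $\phi$ is irreducible, on an algebra $\mathcal B$ containing at least four disjoint nonempty events.

**Theorem 4.1.** *The algebra $\mathcal B$ is atomless, and $W(d;a,b)$ implies that $a$ or $b$ is empty. Consequently, a proportional table with no empty row or column has no empty cell.*

*Proof.* 1. We first show that $W(d;a_1+a_2,b)$ is impossible when $a_1,a_2,b$ are nonempty. Suppose it holds, and put $a=a_1+a_2$ and $d_0=d$.

Given $d_n$ with $W(d_n;a,b)$, use lemma 2.2(ii) twice to split $d_n=j_1+j_2=k_1+k_2$. We arrange that both splittings are proportional to $(a_1,a_2)$, and that $k_1\approx_Jk_2$, where $J=1_{j_1}$. Let $e_n$ be whichever of $j_2k_1$ and $j_1k_2$ has the larger value of $\phi(1_e)$, and put $d_{n+1}=d_n\setminus e_n$. Then $d_{n+1}$ is $j_1\cup k_2$ or $k_1\cup j_2$, so $W(d_{n+1};a,b)$ by lemma 2.3.

At each stage, the same lemma gives $W(j_i;a_i,b)$ for $i=1,2$. Moreover,
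$$D(j_1,j_2)=D(j_1k_1,j_2k_1)+D(j_1k_2,j_2k_2)\leqslant2\phi(1_{e_n}).$$
The $e_n$ are disjoint, so this tends to zero by lemma 2.4.

Lemma 3.3 now gives an irreducible extension containing disjoint $j_1,j_2\subseteq d$ with $W(j_i;a_i,b)$ and $D(j_1,j_2)=0$. By lemma 3.2, some $j_i$ is empty. Then $D(a_i,b)=0$, contrary to lemma 3.2.

2. Suppose that $a$ is an atom. Take disjoint nonempty $f_1,f_2$ outside $a$, and split $a$ proportionally to them. One part is empty, so after renumbering we have $W(f_1;f_2,a)$. By step 1, $f_2$ is an atom. Thus there are two distinct atoms $a,b$.

Among four disjoint nonempty events, at least two miss $a+b$. Call them $g_1,g_2$. Extend the variable equal to $i$ on $g_i$ so that it is homogeneous on $(g_1+g_2,a,b)$. It is constant on $a$ and on $b$, and the two constants agree because $D(a,b)>0$. After renumbering, we get $W(g_1;a+b,g_2)$, contrary to step 1.

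3. So $\mathcal B$ is atomless, and step 1 gives the assertion about $W$. If a proportional table has an empty cell, merge all the other rows and all the other columns. This gives $W(d;a,b)$, where $a$ and $b$ are the unions of the column and the row through that cell. One of them must be empty. □

**Theorem 4.2.** *If $u,b,v$ are disjoint and nonempty, $u\approx_Xb$ and $b\approx_Xv$, then $u\approx_Xv$.*

This is an instance of the strong separoid axiom P6 of [3].

*Proof.* Put $u_0=u$. Given $u_{n-1}\approx_Xb$, use lemma 2.2(ii) to split $u_{n-1}=e_n+u_n$ with
$$(b,v)\parallel(e_n,u_n),\qquad e_n\approx_Xu_n. \tag{7}$$
By (6), $e_n\approx_Xb$ and $u_n\approx_Xb$. By (5) and lemma 2.2(iii),
$$I_X(u_{n-1},v)\leqslant I_X(u_{n-1},b,v)=I_X(u_{n-1},b+v)\leqslant I_X(e_n,b)+I_X(u_n,v)=I_X(u_n,v).$$
Hence $I_X(u,v)\leqslant I_X(u_n,v)$.

By (5), $X$ is homogeneous on $(e_1,\dots,e_n,u_n)$, so $u\setminus u_n\approx_Xu_n$. Expanding $I_X(u\setminus u_n,u_n,v)$ in two ways now gives
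$$I_X(u,v)=I_X(u_n,v)+I_X(u\setminus u_n,\,u_n+v).$$
Therefore
$$u\setminus u_n\approx_Xu_n+v. \tag{8}$$

Apply lemma 3.3 to $(e_n)$ and $(u_n)$, obtaining disjoint events $e,u^*\subseteq u$. By lemma 2.4, $1_e\perp\!\!\!\perp1_e$, that is, $D(e,e')=0$. Since $e'\supseteq b$, lemma 3.2 gives $e=\emptyset$. So (7) becomes $W(v;b,u^*)$. Theorem 4.1, applied to the extension, gives $u^*=\emptyset$. Then (8) becomes $u\approx_Xv$. □

## 5. Ratios

A *semifield* will mean a set $K$ with a commutative and associative addition, together with an abelian group multiplication that distributes over it. No zero is included. A positive integer $n$ also denotes $1+\dots+1$ in $K$. Independence for weights in a given semiring is studied in [7]. Here the weights have to be constructed, and we follow the pattern of the classical theory of proportion.

**Definition 5.1.** A *scale* on a nonempty event $c$ is a map $\lambda$ from the nonempty subevents of $c$ to a semifield $K$, with $\lambda(a+b)=\lambda(a)+\lambda(b)$, such that:

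L1: every table of disjoint nonempty subevents with weights of the form $\lambda(a_{ij})=\alpha_i\beta_j$ is proportional;

L2: for any $s_1,\dots,s_n\in K$, each nonempty $e\subseteq c$ splits into nonempty events $e_i$ with $\lambda(e_i)=\lambda(e)s_i/\sum_js_j$.

**Theorem 5.1.** *Under the assumptions of section 4, every nonempty event $c\neq\Omega$ carries a scale.*

*Proof.* Fix a point outside $c$. Call an event *small* if it is nonempty and omits that point. Since $\mathcal B$ is atomless, for any finitely many small events there is a small event disjoint from them all.

A *row* is a finite indexed family $\mathbf a=(a_i)$ of disjoint small events. A *copy* of $\mathbf a$ is a row $\mathbf b$, disjoint from it, with $\mathbf a\parallel\mathbf b$. By lemma 2.2(i) and theorem 4.1, a row has a copy with any prescribed small union disjoint from it. By theorem 4.2, $\parallel$ is transitive on any three mutually disjoint rows.

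1. *Equivalence of rows.* Write $\mathbf a\sim\mathbf b$ if the two rows have a common copy $\mathbf e$. Then any copy $\mathbf f$ of $\mathbf a$ that is disjoint from $\mathbf b$ is a copy of $\mathbf b$. To see this, take a copy $\mathbf g$ of $\mathbf a$ disjoint from all four rows. Transitivity gives in turn $\mathbf g\parallel\mathbf e$, $\mathbf g\parallel\mathbf b$, $\mathbf g\parallel\mathbf f$ and $\mathbf f\parallel\mathbf b$.

It follows that $\sim$ is an equivalence relation, which agrees with $\parallel$ on disjoint rows. It is preserved by permuting, merging or deleting corresponding entries. By copying twice, we can find a row equivalent to a given one with any prescribed small union.

Let $K$ be the set of classes of rows of length two. Write $a:b$ for the class of $(a,b)$.

2. *Ratios determine rows.* Suppose that $a_i:a_j=b_i:b_j$ for the edges $ij$ of a connected graph on the indices. We claim that $\mathbf a\sim\mathbf b$.

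Take a copy $\mathbf e$ of $\mathbf a$ disjoint from $\mathbf b$. For each edge, $(e_i,e_j)\parallel(b_i,b_j)$, and so, by transposition, $(e_i,b_i)\parallel(e_j,b_j)$. By transitivity this holds for all distinct $i,j$. Pairwise homogeneity implies homogeneity, so $\mathbf e\parallel\mathbf b$, as required.

3. *Ratios can be prescribed.* If $\mathbf a\parallel\mathbf b$, then
$$a_i:b_i=\Big(\sum_ja_j\Big):\Big(\sum_jb_j\Big). \tag{9}$$
Indeed, a copy of the column $(a_i,b_i)$ that is disjoint from the table is a copy of every column. By lemma 2.2(iv), it is a copy of their union.

Now take any row, and any $s=u:v$. Choose equivalent rows $\mathbf a$ and $\mathbf b$ with unions $u$ and $v$. By (9), $a_i:b_i=s$ for every $i$. We can append $a_i$ to $\mathbf b$, or $b_i$ to $\mathbf a$. Thus, up to equivalence, a row can be extended by an entry having a prescribed ratio to a chosen old entry, in either order.

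4. *Arithmetic.* For rows $(a,b,e)$ define
$$(a:b)(b:e)=a:e,\qquad (a:e)+(b:e)=(a+b):e.$$
These operations are defined for all pairs by step 3, and are well defined by step 2. Addition is commutative. Both associative laws and the distributive law follow by realising the three ratios concerned in a row of length four. For example,
$$\big((a:e)+(b:e)\big)(e:f)=(a+b):f=(a:e)(e:f)+(b:e)(e:f).$$

Given $r,s\in K$, step 3 provides a table with $a_1:a_2=b_1:b_2=r$ and $a_1:b_1=a_2:b_2=s$. Then $rs=a_1:b_2=sr$. Given $r,t\in K$, choose a row with $a:b=r$ and $a:e=t$. Then $r\,(b:e)=t$. So multiplication is an abelian group operation, and $K$ is a semifield.

5. *Weights.* For nonempty $a\subseteq c$, put $\lambda(a)=a:e_0$, where $e_0$ is a fixed small event disjoint from $c$. Then $\lambda$ is additive, and $a:b=\lambda(a)/\lambda(b)$ for disjoint $a,b$.

In a table as in L1, any two rows have the same ratios. They are proportional by step 2, and hence the whole table is proportional. For L2, step 3 gives a row $(a_0,a_1,\dots,a_n)$ with $a_i:a_0=s_i$. Take a row equivalent to $(a_1,\dots,a_n)$ with union $e$. □

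## 6. Entropy

For a finite subalgebra $\mathcal A$, let $\mathcal K(\mathcal A)$ be the convex hull of the restrictions to $\Pi(\mathcal A)$ of all the functions $H_P$ and $r_\tau$. It contains $0$. It is compact, being the convex hull of a compact set in finite dimensions.

**Theorem 6.1.** *Let $\phi$ be a rank function satisfying P7, and let $c$ carry a scale. Then $\|\phi_c\|<\infty$. For every finite subalgebra $\mathcal A$, the restriction of $\phi_c$ to $\Pi(\mathcal A)$ lies in $\|\phi_c\|\,\mathcal K(\mathcal A)$.*

*Proof.* 1. *Uniform variables.* Let $e\subseteq c$ be nonempty. Call a variable with values in $\mathbb Z_n$ *uniform* on $e$ if its $n$ level sets in $e$ are nonempty and have equal weight $\lambda$.

Given any $\mathbb Z_n$-valued $X$, use L2 to choose $U$ splitting each block of $X$ in $e$ into $n$ parts of equal weight. Then $U$ and $X+U$ are uniform, and by L1 each is independent of $X$ under $\phi_e$. If $X$ is itself uniform, then $X+U$ is also independent of $U$. Since any two of the three variables determine the third, we then have
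$$\phi_e(X)+\phi_e(X+U)=\phi_e(X\vee U)=\phi_e(U)+\phi_e(X+U).$$
So $\phi_e(X)=\phi_e(U)$. One $U$ can serve for two given uniform variables, by splitting the blocks of their join. Hence all uniform variables with $n$ values have the same rank $\ell_n(e)$.

For an arbitrary $\mathbb Z_n$-valued $X$,
$$\phi_e(X)+\ell_n(e)=\phi_e\big((X+U)\vee U\big)\leqslant2\ell_n(e).$$
Thus
$$\phi_e(X)\leqslant\ell_n(e)\quad\text{whenever }X\text{ has at most }n\text{ values on }e. \tag{10}$$

By L1, $\ell_n$ is additive in $e$, and $\ell_{nk}=\ell_n+\ell_k$. By (10), $\ell_n$ increases with $n$. Comparing $n^k$ with neighbouring powers of 2, as in [17], gives $\ell_n(e)=m(e)\log n$, where $m=\ell_2$. With $m(\emptyset)=0$, this is a nonnegative, finitely additive real measure on the subevents of $c$. By (10), $m(c)=\|\phi_c\|$.

2. *Comparison with $m$.* Let $X$ have blocks $a_1,\dots,a_k$ in $e$. Take positive integers $n_i$ with sum $N$, and split each $a_i$ uniformly into $n_i$ parts. By (4) and (10),
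$$\phi_e(X)\leqslant-\sum_im(a_i)\log(n_i/N). \tag{11}$$
Taking the infimum over the $n_i$ gives
$$\phi_e(X)\leqslant-\sum_im(a_i)\log\frac{m(a_i)}{m(e)}, \tag{12}$$
where terms with $m(a_i)=0$ are zero.

Suppose that $\lambda(a_i)=n_is$ for a common $s\in K$. Then the refined variable is uniform, so (11) is an equality. Comparing with (12), the equality case of Gibbs' inequality yields
$$m(a_i)=m(e)\frac{n_i}N,\qquad\phi_e(X)=-m(e)\sum_i\frac{n_i}N\log\frac{n_i}N. \tag{13}$$
In particular, disjoint events of equal weight have equal $m$-measure.

3. *Sampling.* If $m(c)=0$, then $\phi_c=0$. Otherwise rescale so that $m(c)=1$. We now use empirical distributions, as in the finite de Finetti theorem [4].

Let $X$ be the partition of $c$ induced by the atoms of $\mathcal A$, with blocks $a_1,\dots,a_k$. Put $p_i=\lambda(a_i)/\lambda(c)$. By L2 there are variables $X^1=X,X^2,\dots,X^n$ on $c$ with
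$$\lambda(X^1=i_1,\dots,X^n=i_n)=\lambda(c)\,p_{i_1}\cdots p_{i_n}.$$
Let $T$ be their empirical distribution. Sequences with the same empirical distribution have equal weight, and so equal $m$-measure. Thus the $X^j$ are exchangeable under $m$.

Take $Y=f(X)$, and put $Y^j=f(X^j)$ and
$$h_n(Y)=\sum_tm(T=t)\,H_t(Y)=H_m(Y^1\mid T).$$
On the event $T=t$, the blocks of $Y^1$ are unions of cells of equal weight. Their numbers are proportional to the probabilities of the values of $Y$ under $t$. So (4) and (13) give
$$\phi_c(Y)\geqslant\phi_c(Y\mid T)=h_n(Y).$$

For the opposite bound, use L1, then (4) and (12), and then exchangeability:
$$\begin{aligned}
\phi_c(Y)&=\phi_c(Y^1\mid Y^2\vee\dots\vee Y^n)\leqslant H_m(Y^1\mid Y^2,\dots,Y^n)\\
&\leqslant\tfrac1nH_m(Y^1,\dots,Y^n)\leqslant\tfrac1nH_m(T)+H_m(Y^1\mid T).
\end{aligned}$$
Since $T$ has at most $(n+1)^k$ values,
$$0\leqslant\phi_c(Y)-h_n(Y)\leqslant\frac{k\log(n+1)}n. \tag{14}$$
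Each $h_n$ belongs to the closed set $\mathcal K(\mathcal A)$, and the result follows. □

**Corollary 6.2.** *If $\psi$ is irreducible and $\mathcal A$ is a finite subalgebra, then the restriction of $\psi$ to $\Pi(\mathcal A)$ lies in $\|\psi\|\,\mathcal K(\mathcal A)$.*

*Proof.* If $\Omega$ has two points, then $\psi=\|\psi\|r_\tau$, where $\tau$ lists both.

If $\Omega=\{1,2,3\}$, put $w_i=\psi(1_{\{i\}})$, numbered so that $w_1\geqslant w_2\geqslant w_3$. Let $t$ be the rank of the partition $X$ into points. Apply P7 to $X$ and $Y=1_{\{1\}}$. The noise $U$ is nonconstant, so
$$t=w_1+\psi(U)\geqslant w_1+w_3\geqslant w_2+w_3\geqslant t.$$
Hence $w_1=w_2$ and $t=w_1+w_3$. Therefore $\psi=w_3r_{(1,2,3)}+(w_1-w_3)r_{(1,2,2)}$, with total weight $w_1=\|\psi\|$.

In all other cases section 4 applies. Let $X$ be the partition into the atoms of $\mathcal A$. Split one of its blocks in two, and extend the splitting by lemma 2.2(i). This gives an event $c\neq\emptyset,\Omega$ with $1_c\perp\!\!\!\perp X$. Thus $\psi=\psi_c+\psi_{c'}$ on $\Pi(\mathcal A)$, and theorems 5.1 and 6.1 apply to both terms. Finally, $\|\psi_c\|+\|\psi_{c'}\|\leqslant\|\psi\|$, because $\psi_c(1_a)+\psi_{c'}(1_a)\leqslant\psi(1_a)$ and $a$ can be chosen separately in $c$ and $c'$. □

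*Proof of theorem 1.1.* Let $\mathcal A$ be a finite subalgebra. Enlarge it to a countable subalgebra closed under a choice of noise variables. If $\phi$ is not zero there, apply lemma 3.1. Almost every nonzero component $\psi$ becomes irreducible on passing to the quotient by its null events. By corollary 6.2, its restriction to $\Pi(\mathcal A)$ lies in $\|\psi\|\,\mathcal K(\mathcal A)$. Since $\mathcal K(\mathcal A)$ is compact and convex and contains $0$, integration gives
$$\phi|_{\Pi(\mathcal A)}\in2\|\phi\|\,\mathcal K(\mathcal A). \tag{15}$$

The Radon measures of mass at most $2\|\phi\|$ on the disjoint union of $\mathcal P$ and $\Omega^3$ form a weak* compact set. For each $X$, the functions $P\mapsto H_P(X)$ and $\tau\mapsto r_\tau(X)$ are continuous. So the measures satisfying (3) on $\Pi(\mathcal A)$ form a closed subset, which is nonempty by (15). These subsets have the finite intersection property, and any common member satisfies (3) for all $X$. □

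# Part III. Probability and information

Section 7 shows that theorem 1.1 describes the finite restrictions of information measures exactly. Section 8 applies this to conditional independence.

## 7. Extension

**Theorem 7.1.** *Let $\mathcal A$ be a finite Boolean algebra. A function on $\Pi(\mathcal A)$ extends to an information measure on some algebra containing $\mathcal A$ if and only if it is a finite nonnegative combination of functions $H_P$ and $r_\tau$.*

*Proof.* Necessity is (15). For sufficiency, let $\Omega_0$ be the set of atoms, and take variables $X,Y$ on it. Let $\Omega_1$ consist of the pairs $(\omega,u)$ in which $u$ maps the values of $Y$ to the values of $X$ and $u(Y(\omega))=X(\omega)$. Put $U(\omega,u)=u$, so that $X\leqslant Y\vee U$. We lift every term of the combination to $\Omega_1$ in such a way that $U\perp\!\!\!\perp Y$.

For a probability $P$, given $\omega$, draw the remaining coordinates $u(y)$ independently from the laws $P(X\in\cdot\mid Y=y)$. Use any fixed law when $P(Y=y)=0$. The conditional law of $U$ given $Y$ is then a fixed product law.

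For a triple $\tau$, let $u^*(y)$ be the value of $X$ at the first point of $\tau$ where $Y=y$, chosen arbitrarily if there is none. Lift $\omega_i$ to $(\omega_i,u_i)$, where $u_i$ is $u^*$ with its value at $Y(\omega_i)$ replaced by $X(\omega_i)$. On the lifted triple, $U$ takes the value $u^*$, and one further value for each pair $(x,y)$ that occurs with $x\neq u^*(y)$. Also $Y\vee U$ and $X\vee Y$ induce the same partition of the triple. Hence
$$r_\tau(U)=r_\tau(X\vee Y)-r_\tau(Y)=r_\tau(Y\vee U)-r_\tau(Y).$$

Repeat this construction, arranging that every pair of variables appearing at some stage is treated at a later stage. On the union of the resulting finite algebras, the lifted combination is a rank function satisfying P7. Its norm is at most the sum of the coefficients. □

## 8. Probabilistic independence

### 8.1. Finitely many variables

For variables $(X_i)_{i\in N}$, with $N$ finite, and $A\subseteq N$, put $X_A=\bigvee_{i\in A}X_i$. Their *independence structure* is the set of triples $(A,B,C)$ such that $X_A\perp\!\!\!\perp X_B\mid X_C$.

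**Theorem 8.1.**

(i) *A set of triples of subsets of $N$ is the conditional independence structure of finitely-valued random variables if and only if it is the independence structure of some variables under an information measure.*

(ii) *Suppose that a homogeneous linear inequality holds for the joint entropies of all finitely-valued random variables satisfying a given, possibly empty, list of conditional independence statements. Then it holds for the numbers $\phi(X_A)$, whenever $\phi$ is an information measure under which the $X_i$ satisfy that list.*

*Proof.* Random variables with finitely many values live on a finite algebra, and theorem 7.1 extends their entropy to an information measure. This proves one direction of (i).

Now let $\phi$ be an information measure. By (15), on the algebra generated by the $X_i$ it is a finite positive combination of functions $H_P$ and $r_\tau$. Each of these, evaluated on the $X_A$, gives the joint entropies of some finitely-valued random variables. For $r_\tau$, take independent fair bits $\xi,\eta$. Assign $\xi$, $\eta$ and $\xi\oplus\eta$ to the three two-block partitions of $\{1,2,3\}$, the pair $(\xi,\eta)$ to the partition into points, and a constant to the trivial partition. This assignment preserves joins and turns height into entropy.

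By (1), an independence statement holds for $\phi$ exactly when it holds for every term. So (ii) follows term by term. For (i), take the systems of random variables belonging to the different terms to be mutually independent, and join their $i$th members for each $i$. Conditional mutual informations add, so the resulting system has the independence structure given by $\phi$. □

For example, every information measure satisfies the inequalities of [15,19]. The theorem is consistent with the negative results of [10,11,18]. Our axioms concern all finite partitions of an algebra, and do not amount to a finite system of rules for the listed variables.

### 8.2. The whole lattice

When a probability is given in advance, boundedness is unnecessary.

**Corollary 8.2.** *Let $\mathcal B$ be the measure algebra of an atomless probability space, with measure $P$. Let $\phi$ be a rank function such that $\phi(X\vee Y)=\phi(X)+\phi(Y)$ whenever $X$ and $Y$ are independent under $P$. Then $\phi$ is a nonnegative multiple of $H_P$.*

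*Proof.* Axiom P7 holds for $H_P$, and hence for $\phi$. We check that $\lambda=P$ is a scale on $\Omega$. Property L2 holds because the space is atomless.

For L1, let a table with product weights have union $e$, and row and column variables $X,Y$. Extend this pair to $e'$ with the same conditional law. Under $P$, and therefore under $\phi$, we have $X\perp\!\!\!\perp Y$ and $X\vee Y\perp\!\!\!\perp1_e$. So $I(X;Y\mid1_e)=I(X;Y)=0$. By (4), the table is proportional.

Now (13) gives $m(a)=m(\Omega)P(a)$ whenever $P(a)$ is rational. By monotonicity the same holds for every $a$. Then (14) and the law of large numbers give $\phi=m(\Omega)H_P$. □

This settles the monotone case of the question in [3, section 6.2.2] for atomless spaces. A real-valued increasing submodular function inducing probabilistic independence must, up to an additive constant, be a positive multiple of entropy on finitely-valued variables. It therefore cannot be defined on all random variables, since a variable uniform on $[0,1]$ has finitely-valued functions of arbitrarily large entropy.

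## 9. Conclusion

On the lattice of finite partitions, a bounded increasing submodular function that admits independent noise is built from Shannon entropies and three-point terms. On finitely many variables, the possible independence structures are exactly those of finitely-valued random variables.

Boundedness on binary variables entered through lemmas 2.4, 3.1 and 3.3. We do not know whether theorem 8.1 remains true without it. It would also be of interest to find the corresponding representation when $\phi$ takes values in a partially ordered linear space, a generalisation suggested in [3, section 4.5].
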